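# A Short Proof of the Bayes Regret Bound of Meta-TSLB for Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning lets a bandit algorithm estimate its prior from earlier tasks. Li, Liang and Xie proposed such an algorithm, Meta-TSLB, for linear contextual bandits, and stated an explicit $O((m+\log m)\sqrt{n\log n})$ bound on its Bayes regret over $m$ tasks of $n$ rounds. This paper proves a bound of that order, under the same assumption and with a smaller failure probability, from a one-round inequality and a Chernoff bound. No comparison with a second algorithm and no contraction rate for the meta-posterior is needed. The explicit inequality, as printed, is false for some parameter values. We prove it for all parameter values with one term multiplied by an explicit factor, and show that this factor is sharp. The printed inequality follows verbatim whenever the factor is at most one and, for any fixed model, for all but finitely many pairs $(m,n)$.

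## I. Introduction

In a contextual bandit problem, an agent sees one feature vector for each of $k$ arms, pulls an arm and receives a noisy reward. In a linear bandit, the mean reward is the inner product of the feature vector with an unknown parameter. Thompson Sampling (TS) draws a parameter from its posterior and pulls the arm that is best for the draw [1]. It needs a prior, which is often unknown.

Kveton et al. [2] proposed Meta-TS, which learns the prior from a sequence of tasks. In 2024, Li, Liang and Xie [3] introduced the variant Meta-TSLB for linear bandits. Following [2], their analysis has three parts: a regret bound for an oracle that knows the prior, a total variation comparison between the agent and the oracle, and a contraction estimate for the meta-posterior. We know of no other proof of their main theorem.

Related analyses also compare two algorithms, through total variation (Simchowitz et al. [4]) or by aligning their posteriors after forced exploration (Bastani et al. [5], Peleg et al. [6]). Basu et al. [7] use mutual information to analyze a different, fully Bayesian algorithm.

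In this paper, we follow only the agent's own history. On that history, the true posterior is a translate of the posterior used by the agent, and the translation adds at most twice its length to the regret bound for the round. This replaces the first two parts of the analysis in [3]. The third part is replaced by the fact that a Gaussian posterior covariance never increases. We also determine the correction that the printed bound needs.

The ingredients have precedents. Bounding regret by estimation error when the smallest design eigenvalue grows linearly is standard for greedy algorithms [8], [9]. Raghavan et al. [10] compare a least squares rule with the Bayesian rule on the same data, which is the closest idea to ours. Truncating Gaussian tails at a logarithmic level is as in Russo and Van Roy [11] and in [2], [3].

## II. Problem Statement

We use the model of [3]. Write $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\preceq$ be the positive semidefinite order. The contexts $b_i(t)\in\mathbb R^d$, for $i\in[k]$ and $t\in[n]$, are given and satisfy $\|b_i(t)\|\le1$. In instance $\mu$, arm $i$ yields the reward $r_i(t)=b_i(t)^T\mu$ plus independent $\mathcal N(0,v^2)$ noise.

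The parameters are generated by

$$\mu_*\sim Q=\mathcal N(\mu_Q,v^2\Sigma_Q),\qquad \mu_1,\dots,\mu_m\mid\mu_*\ \overset{\text{i.i.d.}}{\sim}\ P_*=\mathcal N(\mu_*,v^2\Sigma_*),$$

with $\Sigma_Q,\Sigma_*$ positive definite. The agent knows $Q$, $v$ and $\Sigma_*$. In task $s$ it plays instance $\mu_s$ for $n$ rounds, and $H_{1:s}$ denotes its observations in the first $s$ tasks. Let $A_{s,t}$ be the pulled arm and $A^*_{s,t}$ the optimal arm, with all ties broken by a fixed rule. The Bayes regret is

$$R(m,n;P_*)=\sum_{s=1}^m\mathbb E\Big[\sum_{t=1}^n\big(b_{A^*_{s,t}}(t)-b_{A_{s,t}}(t)\big)^T\mu_s\ \Big|\ \mu_*\Big].$$

We put $\Lambda=\Sigma_*^{-1}$ and denote its extreme eigenvalues by $\lambda_{\min}$ and $\lambda_{\max}$. We also put $q=\lambda_{\max}(\Sigma_Q)$ and, for $\delta\in(0,1)$, $L=\log(2d/\delta)$.

## III. Modified Meta-Thompson Sampling for Linear Bandits

In round $t$, TS with prior $\mathcal N(\hat\mu(1),v^2\Sigma_*)$ computes

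$$B(t)=\Lambda+\sum_{\tau<t}b_{A_\tau}(\tau)b_{A_\tau}(\tau)^T,\qquad \hat\mu(t)=B(t)^{-1}\Big[\Lambda\hat\mu(1)+\sum_{\tau<t}b_{A_\tau}(\tau)r_{A_\tau}(\tau)\Big].\tag{1}$$

It draws $\tilde\mu(t)\sim\mathcal N(\hat\mu(t),v^2B(t)^{-1})$ and pulls $A_t=\arg\max_i b_i(t)^T\tilde\mu(t)$. This Gaussian is the posterior for the given prior under *any* rule that selects arms from past observations and independent randomness, because the selection probabilities cancel in Bayes' rule.

Meta-TSLB maintains the meta-posterior $Q_s$, the law of $\mu_*$ given $H_{1:s-1}$. In task $s$ it runs TS with $\hat\mu(1)$ equal to the mean $\mu_{Q,s}$ of $Q_s$. Meta-TS instead draws $\hat\mu(1)$ from $Q_s$. The update of $Q_s$ is standard [2], [3], [7], and we include its derivation.

**Lemma 1.** *We have $Q_s=\mathcal N(\mu_{Q,s},v^2\Sigma_{Q,s})$, where $Q_1=Q$ and*

$$\Sigma_{Q,s+1}^{-1}=\Sigma_{Q,s}^{-1}+\Lambda-\Lambda G^{-1}\Lambda,\qquad \mu_{Q,s+1}=\Sigma_{Q,s+1}\big(\Sigma_{Q,s}^{-1}\mu_{Q,s}+\Lambda G^{-1}Y\big).\tag{2}$$

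*Here $G=B(n+1)$ and $Y=\sum_{t}b_{A_t}(t)r_{A_t}(t)$ are computed in task $s$. In particular, $\Sigma_{Q,s}\preceq\Sigma_Q$.*

## IV. Regret Bound of Meta-TSLB

This section bounds the regret in one task and then sums over tasks to obtain the main result, Theorem 1. Appendices A–D contain its complete proof.

### A. Key Lemmas

We keep the assumption of [3].

**Assumption 1.** There is $\vartheta>0$ such that $\lambda_{\min}(B(t))\ge4\vartheta(t-1)$ for all $t\in[n]$ and all sequences of arms.

Write

$$S=\sqrt{\frac1{\lambda_{\min}}}+\sqrt{\frac{n-1}{\vartheta}}.$$

**Lemma 2.** *Fix $\mu_*,e\in\mathbb R^d$. Let $\mu\sim P_*$, and run TS on $\mu$ with prior $\mathcal N(\mu_*-e,v^2\Sigma_*)$. Under Assumption 1, the expected $n$-round regret is at most*

$$2vS\sqrt{2\log n}+kv\sqrt{\frac2{\pi\lambda_{\min}}}+2S\sqrt{\lambda_{\max}}\,\|e\|.$$

Lemma 2 treats correct and incorrect priors together. Its last term involves neither $k$ nor the size of the rewards.

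### B. Regret Analysis on Meta-TSLB

It remains to control the errors $e_s=\mu_*-\mu_{Q,s}$.

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_m>0$ be constants such that $\Sigma_{Q,s}\preceq\sigma_s^2I_d$ almost surely. With probability at least $1-\delta$,*

$$\sum_{s=1}^m\mathbb E\big[\|e_s\|\ \big|\ \mu_*\big]\le v\sqrt{2dL}\,\sum_{s=1}^m\sigma_s.$$

*The same statement holds for $\sum_s\|e_s\|$.*

Theorem 1 of [3] asserts that, under Assumption 1 and $q\ge2/(175\lambda_{\min})$,

$$R(m,n;P_*)\le T_1+T_2+T_3+T_4\quad\text{with probability at least }1-(m+1)\delta,\tag{3}$$

where

$$T_1=2mvS\sqrt{2\log n},\qquad T_2=mkv\sqrt{\frac2{\pi\lambda_{\min}}},\qquad T_4=4mkv\Big(\sqrt{\frac1{2\pi\lambda_{\min}}}+u_1\Big),$$

$$T_3=2k\,(4u_2\log m+mu_3)\Big(u_1+v\sqrt{\frac{2\log n}{\lambda_{\min}}}\Big)S\sqrt{\frac{2\lambda_{\max}}\pi},$$

$$u_1=\|\mu_Q\|+v\sqrt{dqL},\qquad u_2=\sqrt{d\Big(q-\frac2{175\lambda_{\min}}\Big)L},\qquad u_3=\sqrt{\frac{2dL}{175\lambda_{\min}}}.$$

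**Theorem 1.** *Under Assumption 1, for all $m,n\ge1$ and $\delta\in(0,1)$, Meta-TSLB satisfies*

$$R(m,n;P_*)\le T_1+T_2+T_0,\qquad T_0=2mvS\sqrt{2\lambda_{\max}\,dqL},\tag{4}$$

*with probability at least $1-\delta$. If moreover $q\ge2/(175\lambda_{\min})$, so that $T_3$ is defined, then*

$$T_0\le\kappa\,T_3,\qquad \kappa=\frac{\sqrt\pi}{ku_3},$$

*and (3) holds exactly as printed whenever*

$$\kappa\le1\qquad\text{or}\qquad 4k^2\log n\ge175\pi\lambda_{\min}^2\,q.\tag{5}$$

In terms of $m$ and $n$, (4) is $O(m\sqrt{n\log n})$. This is the rate announced in [3], with no added hypothesis. The term $T_4$ is not needed, and the failure probability is $\delta$ instead of $(m+1)\delta$. The factor $\kappa$ is unavoidable: Section VI gives a counterexample to (3) for every value $\kappa>1$.

The condition $\kappa\le1$ holds when $k^2dL\ge275\lambda_{\min}$, and (3) is vacuous unless $\delta<1/(m+1)$. Hence, for fixed $k,d,\Sigma_*,\Sigma_Q$, the first condition in (5) covers all large $m$ and the second covers all large $n$. Only finitely many pairs $(m,n)$ remain. For the sizes $k=m=20$, $d=5$ used in [3], the first condition covers every $\lambda_{\min}\le38$.

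No contraction of $Q_s$ is needed because $T_3$ contains the product $mu_3u_1$, and $u_1\ge v\sqrt{dqL}$. Thus (3) already charges every task for the full width of the meta-prior.

### C. Regret Analysis on Meta-TS Applied to Linear Bandits

Sampling the prior mean only doubles the covariance of the error.

**Theorem 2.** *Under Assumption 1, Meta-TS satisfies $R(m,n;P_*)\le T_1+T_2+\sqrt2\,T_0$ with probability at least $1-\delta$.*

Theorem 2 of [3] is (3) with $T_3$ replaced by a quantity that is at least $2T_3$. It therefore also follows under (5).

## V. Extended Version of the Bound

The cost of learning $P_*$ is described in [3] as sublinear in $m$, although $T_3$ and $T_4$ grow linearly. For long enough tasks, our argument gives a sublinear term.

**Proposition 1.** *Under Assumption 1, if $2\vartheta(n-1)\ge\lambda_{\max}$, then with probability at least $1-\delta$ Meta-TSLB satisfies*

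$$R(m,n;P_*)\le T_1+T_2+2v\sqrt{2dL}\,\Big(1+\frac{\lambda_{\max}(1+\log n)}{4\vartheta}\Big)\Big(\sqrt q+\sqrt{\frac{8m}{\lambda_{\min}}}\Big).$$

The last term is $O(\sqrt m\log n)$.

## VI. Counterexamples

Take $m=n=d=1$ and two arms with contexts $\pm1$. Let $\mu_Q=0$, $\Sigma_Q=1$, $\Sigma_*=10^{-4}$, $\vartheta=1/4$ and $v=\delta=0.01$. All hypotheses of (3) hold.

The pulled arm is a fair coin independent of $(\mu_*,\mu_1)$, so $R=\mathbb E[|\mu_1|\mid\mu_*]\ge|\mu_*|$. Direct evaluation gives $T_1=0$, $T_2<0.02v$, $T_3<0.02v$ and $T_4<0.22v$. The inequality in (3) therefore fails with probability at least $\mathbb P(|\mu_*|>0.26v)>0.79$, whereas (3) allows $0.02$.

One cause lies in the proof of Lemma 3 of [3], which bounds $\|\Sigma_*^{-1}\|$ by $\sqrt{\lambda_{\max}}$ although it equals $\lambda_{\max}$. The failure occurs for every $m$ and $n$, and $\kappa$ measures its size.

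**Proposition 2.** *Let $m,n\ge1$, $\kappa>0$ and $0\le\gamma<\kappa/2$. If $n=1$, it suffices that $0\le\gamma<\kappa$. There are a problem and a $\delta$ that satisfy the hypotheses of (3), with $\sqrt\pi/(ku_3)=\kappa$, such that*

$$\mathbb P\big(R(m,n;P_*)>T_1+T_2+\gamma T_3+T_4\big)>(m+1)\delta.$$

Thus $\kappa$ is the smallest function of $ku_3$ by which $T_3$ can be multiplied to make (3) true in general.

## VII. Conclusion

The regret bound of Meta-TSLB follows from two facts about Gaussian posteriors: changing the prior mean translates the posterior, and observations never increase its covariance. They give the rate of [3] under its original assumption, and its explicit inequality with a sharp correction to one coefficient.

## APPENDIX

### A. Proof of Lemma 1

By induction on $s$, the density of $(\mu_*,\mu_s)$ at $(x,y)$ given $H_{1:s}$ is proportional to $\exp(-F/(2v^2))$, where

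$$F=x^T(\Sigma_{Q,s}^{-1}+\Lambda)x-2x^T\Sigma_{Q,s}^{-1}\mu_{Q,s}+y^TGy-2y^T(\Lambda x+Y).$$

Integrating out $y$ replaces the last two terms by $-(\Lambda x+Y)^TG^{-1}(\Lambda x+Y)$. The quadratic and linear terms in $x$ then give (2). Since $G\succeq\Lambda$, we have $\Lambda G^{-1}\Lambda\preceq\Lambda$, so $\Sigma_{Q,s+1}\preceq\Sigma_{Q,s}$. ∎

### B. Proof of Lemma 2

Let $\beta_t=\max\{\lambda_{\min},4\vartheta(t-1)\}^{-1/2}$. Since $B(t)\succeq\Lambda$, Assumption 1 gives $B(t)^{-1}\preceq\beta_t^2I_d$.

Fix $t$, condition on the first $t-1$ rounds, and omit the argument $t$. The true posterior of $\mu$ is given by (1) with $\mu_*$ in place of $\hat\mu(1)=\mu_*-e$. Hence

$$\mu=\hat\mu+D_t+\xi,\qquad \tilde\mu=\hat\mu+\xi',\qquad D_t=B^{-1}\Lambda e,$$

where $\xi,\xi'$ are independent $\mathcal N(0,v^2B^{-1})$ vectors. The optimal arm $A^*$ is a function of $\xi$, and the pulled arm $A$ is a function of $\xi'$. Since $A$ maximizes $b_i^T\tilde\mu$,

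$$(b_{A^*}-b_A)^T\mu\le(b_{A^*}-b_A)^T(\mu-\tilde\mu)=(b_{A^*}-b_A)^T(D_t+\xi-\xi').$$

By independence, $b_{A^*}^T\xi'$ and $b_A^T\xi$ have mean zero. Therefore

$$\mathbb E\,(b_{A^*}-b_A)^T\mu\le2\|D_t\|+2\,\mathbb E\max_i b_i^T\xi.\tag{6}$$

For the first term, $B\succeq\Lambda$ gives

$$\|D_t\|^2\le\beta_t^2\,D_t^TBD_t=\beta_t^2\,e^T\Lambda B^{-1}\Lambda e\le\beta_t^2\lambda_{\max}\|e\|^2.$$

For the second term, each $b_i^T\xi$ is a centered Gaussian with standard deviation at most $v\beta_t$. With $x=\sqrt{2\log n}$ and $Z\sim\mathcal N(0,1)$,

$$\mathbb E\max_i b_i^T\xi\le v\beta_tx+\sum_{i=1}^k\mathbb E(b_i^T\xi-v\beta_tx)_+\le v\beta_t\big(x+k\,\mathbb E[Z\mathbf 1\{Z>x\}]\big)=v\beta_t\Big(\sqrt{2\log n}+\frac k{n\sqrt{2\pi}}\Big).$$

Substitute both estimates into (6) and sum over $t$. Use $\sum_t\beta_t\le n/\sqrt{\lambda_{\min}}$ in the term containing $k$. In the other two terms use $\sum_t\beta_t\le S$, which follows from $\sum_{j=1}^{n-1}j^{-1/2}\le2\sqrt{n-1}$. ∎

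### C. Proof of Lemma 3

By Lemma 1, $z_s=v^{-1}\Sigma_{Q,s}^{-1/2}e_s$ is a standard Gaussian vector given $H_{1:s-1}$, and hence also unconditionally. Passing to coordinates as in [3], we have $\|e_s\|\le v\sigma_s\sqrt d\,\|z_s\|_\infty$.

Put $w_s=\sigma_s/\sum_j\sigma_j$, $W=\sum_sw_s\,\mathbb E[\|z_s\|_\infty\mid\mu_*]$ and $x=\sqrt{2L}$. By the inequalities of Markov and Jensen,

$$\mathbb P(W>x)\le \exp(-x^2)\sum_sw_s\,\mathbb E\exp(x\|z_s\|_\infty)\le2d\exp(-x^2/2)=\delta.$$

The second step uses $\exp(x\|z\|_\infty)\le\sum_{j=1}^d[\exp(xz_j)+\exp(-xz_j)]$. On the event $W\le x$, the claimed bound holds. The same computation applies with the conditional expectations removed from $W$. ∎

### D. Proof of Theorem 1

Given $\mu_*$ and $H_{1:s-1}$, the vector $e_s$ is fixed and $\mu_s\sim P_*$, so Lemma 2 applies to task $s$. Averaging over the histories and summing over $s$ gives

$$R(m,n;P_*)\le T_1+T_2+2S\sqrt{\lambda_{\max}}\sum_{s=1}^m\mathbb E\big[\|e_s\|\ \big|\ \mu_*\big].$$

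By Lemma 1 we may take $\sigma_s=\sqrt q$ in Lemma 3. This proves (4).

To compare $T_0$ with $T_3$, discard $4u_2\log m\ge0$ and use $u_1\ge v\sqrt{dqL}$:

$$\frac{T_3}{T_0}\ge\frac{ku_3}{\sqrt\pi}\Big(1+\sqrt{\frac{2\log n}{\lambda_{\min}dqL}}\Big)=\frac1\kappa+\sqrt{\frac{4k^2\log n}{175\pi\lambda_{\min}^2q}}.$$

Thus $T_0\le\kappa T_3$ always, and $T_0\le T_3$ under (5). Since $T_4\ge0$, the latter gives (3). ∎

*Remark.* The proof in [3] leaves the regret of each task conditioned on the earlier tasks. Theorem 1 also holds under that reading: omit the averaging and use the last sentence of Lemma 3.

### E. Proof of Theorem 2

Given $H_{1:s-1}$, the prior mean used by Meta-TS and $\mu_*$ are independent draws from $Q_s$. Their difference has law $\mathcal N(0,2v^2\Sigma_{Q,s})$. Taking this difference as $e_s$ multiplies the bound of Lemma 3 by $\sqrt2$. The rest of the proof of (4) is unchanged. ∎

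### F. Proof of Proposition 1

In (6), use $D_1=e$ and $\|D_t\|\le\lambda_{\max}\|e\|/(4\vartheta(t-1))$ for $t\ge2$. This replaces $S\sqrt{\lambda_{\max}}$ in the last term of Lemma 2 by $1+\lambda_{\max}(1+\log n)/(4\vartheta)$.

The hypothesis gives $G\succeq B(n)\succeq2\Lambda$, so (2) yields $\Sigma_{Q,s}^{-1}\succeq(s-1)\Lambda/2$. Apply Lemma 3 with $\sigma_1^2=q$ and $\sigma_s^2=2/((s-1)\lambda_{\min})$ for $s\ge2$. Then $\sum_s\sigma_s\le\sqrt q+\sqrt{8m/\lambda_{\min}}$, and we conclude as in Appendix D. ∎

### G. Proof of Proposition 2

Put $u=\sqrt\pi/(2\kappa)$ and $N=1+2\sqrt{n(n-1)}$. We have $N\le2n$, and $N=1$ when $n=1$, so $\gamma N/\kappa<n$. Fix $v,\eta>0$ so small that

$$(u+\eta)\big(\gamma N/\kappa+2\sqrt2\,v\big)<n\,(u-\sqrt2\,\eta).\tag{7}$$

Take $d=1$, two arms with contexts $\pm1$, and

$$\Sigma_*=\frac1\lambda,\qquad \Sigma_Q=q=\frac2{175\lambda},\qquad \mu_Q=v\eta,\qquad \vartheta=\frac\lambda{4n},\qquad \delta=2\exp(-u^2/q).$$

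We let $\lambda\to\infty$ with $m,n,u,v,\eta$ fixed. The hypotheses of (3) hold, and $u_1=v(u+\eta)$, $u_2=0$, $u_3=u$, $S=N/\sqrt\lambda$. Consequently,

$$T_1+T_2+\gamma T_3+T_4\longrightarrow2\sqrt2\,mv\,(u+\eta)\big(\gamma N/\kappa+2\sqrt2\,v\big).\tag{8}$$

Let $J=[-\sqrt2uv,\,(-\sqrt2u+2\eta)v]$, which lies in $(-\infty,0)$ by (7). Condition on $\mu_*\in J$. The limits in this paragraph are uniform over $J$. By (1) and (2),

$$\hat\mu(t)-\mu_{Q,s}=B(t)^{-1}\sum_{\tau<t}\big(b_{A_\tau}(\tau)r_{A_\tau}(\tau)-\mu_{Q,s}\big),\qquad \mu_{Q,s+1}-\mu_{Q,s}=\frac{\lambda\,\Sigma_{Q,s+1}}{\lambda+n}\,(Y-n\mu_{Q,s}).$$

The $mn$ rewards are bounded in probability, while $B(t)^{-1}$ and $\Sigma_{Q,s+1}$ are at most $1/\lambda$. By induction on $s$, all $mn$ samples $\tilde\mu(t)$ tend in probability to $v\eta>0$. Also $\mu_s-\mu_*\to0$ in probability. So, with probability tending to one, the agent always pulls the arm $+1$ and loses $2|\mu_s|$ in each round. Since regret is nonnegative,

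$$\liminf_{\lambda\to\infty}\ \inf_{\mu_*\in J}R(m,n;P_*)\ge2\sqrt2\,mv\,n\,(u-\sqrt2\,\eta).$$

By (7) and (8), for large $\lambda$ the regret exceeds $T_1+T_2+\gamma T_3+T_4$ whenever $\mu_*\in J$.

Finally, $\mu_*/v-\eta\sim\mathcal N(0,q)$. Integrating its density over $[-\sqrt2u+\eta/2,\,-\sqrt2u+\eta]$ gives

$$\frac{\mathbb P(\mu_*\in J)}\delta\ge\frac{\eta}{4\sqrt{2\pi q}}\exp\Big(\frac{2u^2-(\sqrt2u-\eta/2)^2}{2q}\Big)\longrightarrow\infty.$$

Hence $\mathbb P(\mu_*\in J)>(m+1)\delta$ for large $\lambda$. ∎
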